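\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hK}{\widehat{K}}

\title{The Largest Clique that Finite-Precision First-Order Methods Can Find in a Dense Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Continuous formulations of the maximum clique problem, such as the Motzkin-Straus program and the symmetric rank-one nonnegative approximation of Belachew and Gillis, are usually solved by methods that see the graph only through products of its adjacency matrix with vectors. We determine how large a clique such methods can find in the random graph $G(n,p)$ with $p$ fixed, whose clique number is about $2\log_{1/p}n$. With $T$ adaptively chosen products with $b$-bit integer vectors, and unlimited computation between products, the answer is $(1+o(1))\log_{1/p}(nTb)$ whenever $T\geq4\log_{1/p}n$ and $Tb\leq n$. The upper bound needs no condition on $T$ or $b$. Hence, at precision $b=n^{o(1)}$, beating the greedy algorithm by a factor $1+\varepsilon$ requires $n^{\varepsilon-o(1)}$ products. This establishes the barrier in Karp's problem for these methods, with no stability or complexity assumption. We also show that greedy selection is asymptotically optimal in this model for finding dense subgraphs on $k\to\infty$ vertices when $kTb=n^{o(1)}$.
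\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and adjacency matrix $A=(a_{ij})$. A \emph{clique} is a set of pairwise adjacent vertices, and the maximum clique problem (MCP) asks for a clique of the largest size $\omega(G)$. One standard way to attack this $\mathcal{NP}$-hard problem is to rewrite it as a nonconvex continuous problem and to run a local method.

The classical formulation is that of Motzkin and Straus~\cite{MS}, who maximize $\bu^\top A\bu$ over the unit simplex. Belachew and Gillis~\cite{BG} use the matrix $M_d=(1+d)(A+I_n)-d\mathbf{1}_{n\times n}$ and the two equivalent problems
\begin{equation}\label{eq:BG}
\min_{\bu\geq0}\ \|M_d-\bu\bu^\top\|_F^2
\qquad\text{and}\qquad
\max_{\bu\geq0,\ \|\bu\|_2\leq1}\ \bu^\top M_d\bu . \tag{BG}
\end{equation}
For $d\geq n$, the local minima of the first problem are the indicator vectors of the maximal cliques, and the value of the second is $\omega(G)$. Bomze~\cite{Bomze} had obtained a similar correspondence for a regularized Motzkin-Straus program. These formulations are solved with multiplicative updates~\cite{Pelillo,Ding}, or with projected gradient steps during which $d$ is gradually increased~\cite{BG}.

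Such correspondences guarantee that a local optimum is a clique, but give no information on the size of the clique that is reached. One may hope that a continuous method, which weighs all vertices at once and starts from spectral information, does substantially better than picking vertices one at a time. Our aim is to decide whether this is so on random graphs, the usual first test for these methods.

\subsection{Cliques in Random Graphs and Karp's Problem}

In $G(n,p)$, each pair of vertices is an edge independently with probability $p$. Throughout, $p\in(0,1)$ is fixed, $\log$ is the logarithm in base $1/p$, $\ln$ is the natural logarithm, and implied constants may depend on $p$.

\begin{theorem}[Bollob\'as and Erd\H{o}s~\cite{BE}; see also~\cite{GM}]\label{th:omega}
With probability $1-o(1)$, the clique number of $G(n,p)$ is $2\log n+O(\ln\ln n)$.
\end{theorem}

The greedy algorithm finds a clique of size $(1+o(1))\log n$~\cite{GM}. Karp~\cite{Karp} asked whether a polynomial-time algorithm can reach $(1+\varepsilon)\log n$. Negative answers are known for several restricted classes, including the Metropolis process~\cite{Jerrum} and online algorithms~\cite{GKW}. For independent sets in sparse graphs they are known for local algorithms~\cite{GS,RV} and low-degree polynomials~\cite{Wein}.

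These results do not cover the continuous methods above. Those methods read every edge at every iteration, so they are not online. They also compose a growing number of nonlinear and even discontinuous steps, such as line searches and sorting, so they need not be stable or of low degree. Their one limitation is that they access the graph only through products $A\bu$. We show that this limitation alone decides the question.

\subsection{Contribution and Outline of the Paper}

We work in an oracle model in the spirit of Nemirovski and Yudin~\cite{NY}. An algorithm may ask for $T$ products $A\bu$ with $b$-bit integer vectors, or more generally for $T$ vectors of weighted row sums of $A$. All other computation is free. Some limit on the precision is necessary, since the single vector $\bu=(1,2,\dots,2^{n-1})$ reveals the whole graph. For $G\sim G(n,p)$ we prove the following.
\begin{itemize}
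\item[$\bullet$] With high probability, no such algorithm finds a clique with more than $\log(nTb)+o(\log n)$ vertices (Theorem~\ref{th:main}). This size is attained, up to lower-order terms, when $T\geq4\log n$ and $Tb\leq n$ (Theorem~\ref{th:alg}). Thus for fixed $0<\tau<1$, with $n^{\tau}$ products at precision $n^{o(1)}$, the best possible size is $(1+\tau+o(1))\log n$.
\item[$\bullet$] When $k\to\infty$ and $kTb=n^{o(1)}$, no such algorithm finds a $k$-vertex subgraph whose excess of edges over $p\binom k2$ is asymptotically larger than that of greedy selection (Theorem~\ref{th:dense}).
\item[$\bullet$] When $d\geq n$ and $Tb=n^{o(1)}$, no such algorithm reaches more than a fraction $\frac12+o(1)$ of the maximum in~\eqref{eq:BG} (Corollary~\ref{cor:value}).
\end{itemize}
Section~\ref{sec:limits} defines the model and gives the upper bounds. Section~\ref{sec:alg} gives the matching algorithms and the consequences for continuous methods, including a version for Lipschitz iterations in exact arithmetic.

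\section{Limits of First-Order Methods for the MCP on Random Graphs}\label{sec:limits}

\subsection{First-Order Methods and Row-Sum Queries}

Let $T$ and $b$ be positive integers. A \emph{query} is an integer matrix $\Phi=(\phi_{ij})$ with $|\phi_{ij}|\leq2^b$, and its \emph{answer} is the vector
\begin{equation}\label{eq:query}
\Big(\sum_{j=1}^n a_{ij}\phi_{ij}\Big)_{i=1}^n .
\end{equation}
Taking $\phi_{ij}=u_j$ gives $A\bu$. A \emph{$(T,b)$-algorithm} asks at most $T$ queries and then produces an output. Each query, and the output, is an arbitrary function of the earlier answers and of random choices independent of $G$.

The model covers first-order methods in fixed-point arithmetic for every objective of the form
\begin{equation}\label{eq:pairwise}
f_G(\bu)=f_0(\bu)+\sum_{i<j}a_{ij}\psi_{ij}(u_i,u_j),
\end{equation}
where $f_0$, the functions $\psi_{ij}$ and the feasible set do not depend on $G$. Indeed, once the values of $\psi_{ij}$ or of its derivatives are stored with $b$ bits, one query gives a function value, a gradient or a Hessian-vector product. The Motzkin-Straus program and both problems in~\eqref{eq:BG} have the form~\eqref{eq:pairwise}.

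\subsection{Upper Bounds for Cliques and Dense Subgraphs}

Put $\rho=(\ln n)^{2/3}(\ln\ln n)^{1/3}$. The following is our main result.

\begin{theorem}\label{th:main}
There are constants $c$ and $n_0$, depending only on $p$, with the following property. For all $n\geq n_0$, all $T,b\geq1$ and every $(T,b)$-algorithm run on $G\sim G(n,p)$, the probability that the output is a clique with at least
\[
\log(nTb)+c\rho
\]
vertices is at most $1/n$.
\end{theorem}

\paragraph{Idea of the proof and organization of the section.}
After a few queries, all entries of $A$ are biased and dependent. We remove the relevant dependence by giving the algorithm more information: the vertices are colored, and each answer is reported separately for each color. The pairs inside a set whose vertices have distinct colors are then conditionally independent (Lemma~\ref{lem:product}).

The central step is a local bound on what has been learned. Only the coordinates of~\eqref{eq:query} that are indexed by a set $Q$ involve the pairs inside $Q$. We deduce that the noticeably biased pairs can be organized into lists, one per vertex, of length about $Tb$ (Lemma~\ref{lem:lists}).

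Finally, we stop at the moment when $\log n$ vertices of the future clique appear in many of its lists. There are few candidates for these vertices, and each candidate set has few common neighbors (Lemma~\ref{lem:typical}). Most pairs among the remaining vertices are still almost unbiased, so a first moment bound applies.

\subsubsection{Link with the Edge-Probe Model and the Results from~\cite{FGNRT,Cost,RWYZ}}

Feige, Gamarnik, Neeman, R\'acz and Tetali~\cite{FGNRT} considered algorithms that read $n^\delta$ individual entries of $A$, where $1\leq\delta<2$. They observed that greedy steps followed by exhaustive search reach $(1+\delta/2)\log n$, and asked whether this is optimal. Upper bounds were given in~\cite{FGNRT,AHHM,CP}, and the recent preprint~\cite{Cost} proves optimality. The device of assigning to each vertex set its conditional probability of being a clique, and evaluating it at a well-chosen time, comes from this literature~\cite{CFGH,AHHM}. We claim nothing new about edge probes.

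Those results do not apply to products, since one product involves every entry of $A$. Moreover, one product returns $n$ numbers, and $O(n)$ probes already give a clique of size about $\frac32\log n$. A bound that uses only the total number of values returned therefore cannot reach $\log n$. This is why we need the local statement of Lemma~\ref{lem:lists}.

For products, Rashtchian, Woodruff, Ye and Zhu~\cite{RWYZ} proved lower bounds for a different task, the detection of a planted clique. They too split a linear query among the holders of disjoint sets of pairs. Our random coloring is the color-coding of Alon, Yuster and Zwick~\cite{AYZ}, and the clique count in Lemma~\ref{lem:typical} follows the method of Kleitman and Winston~\cite{KW}.

\subsubsection{Definitions and Notations}\label{sec:def}

Fix an integer $k\leq n$ with $1/k<\min(p,1-p)$. Consider a deterministic algorithm that asks exactly $T$ queries and outputs a set $\hK$ of $k$ vertices. We append $k$ further queries that read the columns of $A$ indexed by $\hK$.

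Fix also a coloring $\chi:V\to\{1,\dots,k\}$. Two pairs of distinct vertices belong to the same \emph{block} if they have the same unordered pair of colors. A vertex set is \emph{rainbow} if its vertices have distinct colors. The pairs inside a rainbow set lie in distinct blocks.

We reveal the answer to each query in $k(k+1)/2$ \emph{steps}, one per block, in a fixed order. The step that \emph{addresses} the block $B$ reveals the vector of partial sums
\[
\Big(\sum_{j:\,\{i,j\}\in B}a_{ij}\phi_{ij}\Big)_{i=1}^n .
\]
These vectors add up to the answer. The total number of steps is $R=(T+k)k(k+1)/2$. We use the following terms.
\begin{itemize}
\item[$\bullet$] The \emph{transcript} at time $t$ consists of the vectors revealed in the first $t$ steps, and $\cF_t$ is the $\sigma$-field that it generates.
\item[$\bullet$] For a pair $e$, we put $p_t(e)=\PP(a_e=1\mid\cF_t)$. The pair is \emph{exposed} at time $t$ if $|p_t(e)-p|>1/k$.
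\item[$\bullet$] In each block separately, the exposed pairs are oriented so as to minimize the largest out-degree, by a fixed rule that depends only on the set of exposed pairs of that block. The \emph{list} $N_t(i)$ is the set of out-neighbors of $i$ at time $t$, over all blocks.
\end{itemize}
No pair is exposed at time $0$, and every pair inside $\hK$ is exposed at time $R$. A pair may cease to be exposed, or change direction, as time goes on.

\subsubsection{Key Lemmas}

The first lemma reduces the analysis to deterministic algorithms and rainbow outputs.

\begin{lemma}\label{lem:color}
Suppose that a $(T,b)$-algorithm always outputs a set $\hK$ of $k$ vertices, and that $(G,\hK)$ has some property with probability $\pi$. Then there are a deterministic $(T,b)$-algorithm and a coloring $\chi$ for which, with probability at least $e^{-k}\pi$, the property holds and the output is rainbow.
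\end{lemma}
{\it Proof}
Under an independent uniformly random coloring, $\hK$ is rainbow with probability $k!/k^k\geq e^{-k}$. Fix the coloring and the random choices of the algorithm so that the joint probability is at least its average.
\qed

\begin{lemma}\label{lem:product}
Given $\cF_t$, the restrictions of $G$ to the different blocks are independent. Step $t$ changes only the conditional law of the block that it addresses. In particular, a step changes the status or direction of at most one pair inside a rainbow set.
\end{lemma}
{\it Proof}
A possible transcript at time $t$ determines the queries used in its $t$ steps. By induction on the steps, a graph produces this transcript if and only if its partial sums for these fixed queries have the recorded values. Each of these $t$ conditions involves one block. We are therefore conditioning a product measure on a product event, and step $t$ modifies one factor of this event.
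\qed

\medskip

Next we show that the lists are short. Define
\begin{equation}\label{eq:Delta}
W=k(T+k)\ln(2^{b+1}n),\qquad D=\lceil20k^2W\rceil,\qquad \Delta=2kD ,
\end{equation}
and note that $\Delta\leq Tb\,(k\ln n)^{O(1)}$.

\begin{lemma}\label{lem:lists}
With probability at least $1-n^{-k^2}$, we have $|N_t(i)|\leq\Delta$ for all $i\in V$ and all $t\leq R$.
\end{lemma}
{\it Proof}
Fix $t$ and a set $Q$ of $q\geq2$ vertices. Let $H$ be the set of pairs inside $Q$ that are exposed at time $t$, let $\xi_e$ be the sign of $p_t(e)-p$, and put
\[
X=\sum_{e\in H}\xi_e(a_e-p).
\]
Both $H$ and $\xi$ are functions of the transcript. We have $X\leq|H|$ and $\EE[X\mid\cF_t]\geq|H|/k$. Hence $X\geq|H|/(2k)$ with conditional probability at least $1/(2k)$, and
\begin{equation}\label{eq:reverse}
\PP(|H|>Dq)\leq2k\,\PP\Big(|H|>Dq\ \text{ and }\ X\geq\frac{|H|}{2k}\Big).
\end{equation}

To bound the right-hand side, fix the entries of $A$ on all pairs that are not inside $Q$. The partial sums at a vertex outside $Q$ are then determined by the current query, hence by the earlier part of the transcript. A vertex of $Q$ contributes at most $k$ nonzero partial sums per query, one per color, and each has at most $2^{b+1}n$ possible values. So at most
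\[
(2^{b+1}n)^{k(T+k)q}=e^{Wq}
\]
transcripts remain possible, and each specifies one pair $(H,\xi)$. The entries inside $Q$ are still independent with mean $p$. For a fixed $(H,\xi)$ with $|H|>Dq$, Hoeffding's inequality shows that the corresponding sum reaches $|H|/(2k)$ with probability at most $\exp(-|H|/(2k^2))\leq e^{-10Wq}$. By a union bound and~\eqref{eq:reverse},
\[
\PP(|H|>Dq)\leq2k\,e^{-9Wq}.
\]

We have $n\leq e^W$, $k\leq W$ and $R\leq W^2$. Summing over $t$ and $Q$ thus gives a total probability of at most
\[
2W^3\sum_{q\geq2}e^{-8Wq}\leq e^{-W}\leq n^{-k^2}.
\]
Outside this event, every set $Q$ spans at most $D|Q|$ exposed pairs at all times. Repeatedly removing a vertex of minimum degree then orients the exposed pairs of any block with out-degrees at most $2D$. Each vertex meets at most $k$ blocks.
\qed

\medskip

We also need two elementary facts.

\begin{lemma}\label{lem:elem}
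Let $K$ be a set of $k$ vertices, let $1\leq r\leq k$ be an integer, and put $s=\lfloor(k/r)\ln k\rfloor+1$.
\begin{itemize}
\item[(i)] In a tournament on $K$, fewer than $2r$ vertices have in-degree less than $r$.
\item[(ii)] Given at most $k$ subsets of $K$, each of size at least $r$, some nonempty set $S\subseteq K$ with $|S|\leq s$ meets all of them.
\end{itemize}
\end{lemma}
{\it Proof}
If $w\geq1$ vertices have in-degree at most $r-1$, then $\binom w2\leq w(r-1)$, which gives (i). For (ii), $s$ independent uniform elements of $K$ miss one of the subsets with probability at most $ke^{-rs/k}<1$.
\qed

\medskip

The last lemma concerns the graph only. Put
\[
L=\log n,\qquad \ell=\lceil L\rceil,\qquad h=\lceil\ln^4n\rceil .
\]

\begin{lemma}\label{lem:typical}
There is a constant $c_1$ such that, for large $n$ and with probability at least $1-2e^{-h}$, the graph $G\sim G(n,p)$ has the following properties.
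\begin{itemize}
\item[(i)] Every set of $\ell$ vertices has fewer than $h$ common neighbors.
\item[(ii)] Every nonempty set $Z\subseteq V$ contains at most $p^{-\frac12(\log|Z|)^2-c_1L\ln L}$ cliques of size $\ell$.
\end{itemize}
We call a graph with these properties \emph{typical}.
\end{lemma}
{\it Proof}
Since $np^\ell\leq1$, property (i) fails with probability at most $n^\ell\binom nhp^{\ell h}\leq n^\ell/h!\leq e^{-h}$.

Let $\bar p=p+1/\ln n$. By Hoeffding's inequality, the probability that some set of $y\geq h$ vertices spans more than $\bar p\binom y2$ edges is at most
\[
\sum_{y\geq h}n^y\exp\Big(-\frac{y(y-1)}{\ln^2n}\Big)\leq e^{-h}.
\]
Assume that there is no such set. Then every set of $y\geq h$ vertices contains a vertex with at most $\bar py$ neighbors in the set.

For real $z\geq0$, let $\nu(z)$ be the largest number of cliques of size at most $\ell$, the empty one included, in a set of at most $z$ vertices. From such a set, delete a vertex of minimum degree repeatedly until fewer than $h$ vertices remain. A clique either lies in the remainder, or consists of its first deleted vertex and a clique among the at most $\bar pz$ neighbors that this vertex had when it was deleted. Therefore $\nu(z)\leq(h+1)^\ell+z\,\nu(\bar pz)$. Since $\nu(z)=1$ for $z<1$, induction gives
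\[
\nu(z)\leq(h+1)^\ell\prod_{i\geq0:\ \bar p^{\,i}z\geq1}2\bar p^{\,i}z .
\]
For $1\leq z\leq n$, summing an arithmetic progression yields
\[
\ln\nu(z)\leq\frac{\ln^2z}{2\ln(1/\bar p)}+O(L\ln L)=\frac{\ln^2z}{2\ln(1/p)}+O(L\ln L),
\]
which is (ii).
\qed

\subsubsection{Cliques: Proof of Theorem~\ref{th:main}}

{\it Proof}
If $Tb\geq n$, the claim follows from $\PP(\omega(G)\geq k)\leq n^kp^{k(k-1)/2}$, which is at most $1/n$ for $k\geq2L+3$. We therefore assume that $\beta=\log(Tb)<L$. For a constant $c_2\geq8$ to be chosen, put
\[
r=\lceil\rho\rceil,\qquad x=\lceil c_2\rho\rceil,\qquad m=\lceil\beta\rceil+x,\qquad k=\ell+m .
\]
For large $n$ we have $x\geq4r$ and $k\leq3L$. We may assume that the algorithm always outputs exactly $k$ vertices, by truncating a larger output and replacing a smaller one arbitrarily. Let $\pi$ be the probability that this output is a clique. Since $k\leq\log(nTb)+c_2\rho+3$, it suffices to show that $\pi\leq1/n$. We apply Lemma~\ref{lem:color} and use the notation of Section~\ref{sec:def}, with $s$ as in Lemma~\ref{lem:elem}.

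\medskip
\emph{Step 1: a stopping time for each set.}
For a rainbow set $K$ of size $k$, let $\tau_K$ be the first time at which at least $\ell$ vertices of $K$ have at least $r$ in-neighbors in $K$, with $\tau_K=\infty$ if there is no such time. The event $\{\tau_K=t\}$ belongs to $\cF_t$. At time $R$ the output carries a tournament, and $m\geq2r$. By Lemma~\ref{lem:elem}(i), we have $\tau_{\hK}\leq R$ whenever $\hK$ is rainbow.

By Lemma~\ref{lem:product}, a step increases the in-degree within $K$ of at most one vertex. Hence, if $\tau_K=t$, exactly $\ell$ vertices of $K$ have at least $r$ in-neighbors in $K$ at time $t$. Let $C$ be the set of these vertices and let $U=K\setminus C$, so that $|U|=m$. Then:
\begin{itemize}
\item[(a)] $C$ is contained in $Z_t(S)=\bigcup_{i\in S}N_t(i)$ for some nonempty $S\subseteq V$ with $|S|\leq s$. This is Lemma~\ref{lem:elem}(ii), applied to the sets of in-neighbors in $K$ of the vertices of $C$.
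\item[(b)] At most $rm$ pairs inside $U$ are exposed at time $t$, because each vertex of $U$ has fewer than $r$ in-neighbors in $K$.
\end{itemize}

\emph{Step 2: good transcripts.}
Let $\cG_t\in\cF_t$ be the event that all lists at time $t$ have length at most $\Delta$ and that $\PP(G\text{ is not typical}\mid\cF_t)\leq n^{-k}$. By Lemmas~\ref{lem:lists} and~\ref{lem:typical} and Markov's inequality, some $\cG_t$ with $1\leq t\leq R$ fails with probability at most
\[
\eta=n^{-k^2}+2Rn^ke^{-h}.
\]
Consequently,
\begin{equation}\label{eq:sum}
e^{-k}\pi\leq\eta+\sum_{t=1}^R\EE\big[\mathbf{1}_{\cG_t}\Sigma_t\big],
\qquad\text{where}\quad
\Sigma_t=\sum_{K:\ \tau_K=t}\PP(K\text{ is a clique}\mid\cF_t).
\end{equation}

\emph{Step 3: bounding $\Sigma_t$ on $\cG_t$.}
Since $K=C\cup U$ is rainbow, Lemma~\ref{lem:product} gives
\[
\PP(K\text{ is a clique}\mid\cF_t)
=\PP(C\text{ is a clique}\mid\cF_t)\,
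\prod_{w\in U}\PP(w\text{ is adjacent to all of }C\mid\cF_t)\,
\prod_{e\subseteq U}p_t(e).
\]
We bound the three factors from right to left. By (b), the last product is at most
\[
(p+1/k)^{\binom m2-rm}\leq e^{k/p}\,p^{\binom m2-rm}.
\]
For fixed $C$, the sum over $U$ of the middle product is at most the $m$th power of the conditional expectation of the number of common neighbors of $C$. By Lemma~\ref{lem:typical}(i) and the definition of $\cG_t$, this power is at most $(h+1)^m$.

It remains to sum the first factor over $C$, using (a). There are at most $n^s$ choices of $S$. Each set $Z_t(S)$ is determined by the transcript and has at most $s\Delta$ vertices. The sum over $C\subseteq Z_t(S)$ is at most the conditional expectation of the number of cliques of size $\ell$ in $Z_t(S)$. By Lemma~\ref{lem:typical}(ii) and the definition of $\cG_t$, this is at most
\[
p^{-\frac12(\log(s\Delta))^2-c_1L\ln L}+1 .
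\]

Now $\log(s\Delta)\leq\beta+O(\ln L)$ by~\eqref{eq:Delta}. Also $sL=O(L^2\ln L/\rho)=O(\rho^2)$, while $L\ln L=o(\rho^2)$ and $\log R=O(L)$. Multiplying our bounds, we obtain on $\cG_t$
\[
R\,\Sigma_t\leq p^{\,\frac12(m^2-\beta^2)-rm-c_3\rho^2}.
\]
The constant $c_3$ depends only on $p$, because the error terms use only $L\leq k\leq3L$ and $\beta<L$.

\medskip
\emph{Step 4: conclusion.}
Since $m-\beta\geq x\geq4r$ and $m\geq x$,
\[
\tfrac12(m^2-\beta^2)-rm\geq m\Big(\frac x2-r\Big)\geq\frac{x^2}4 .
\]
Choose $c_2$ with $c_2^2\geq4(c_3+1)$. Then~\eqref{eq:sum} gives $\pi\leq e^k(\eta+p^{\rho^2})$. Here $e^k=n^{O(1)}$, whereas $\eta$ and $p^{\rho^2}$ tend to zero faster than any power of $1/n$, uniformly over $Tb<n$. Hence $\pi\leq1/n$ for large $n$.
\qed

\subsubsection{Dense Subgraphs}

Belachew and Gillis suggest stopping the growth of $d$ early in order to find dense subgraphs rather than cliques. The natural competitor is the greedy rule that repeatedly adds a vertex with the most neighbors among those already chosen. It was analyzed for graphs by Das Sarma, Deshpande and Kannan~\cite{DDK}, and for Gaussian matrices by Gamarnik and Li~\cite{GL}. In the Gaussian setting, Bhamidi, Gamarnik and Gong~\cite{BGG} showed that its value is optimal among online algorithms.

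To describe this value, let
\[
I(\gamma)=\gamma\ln\frac\gamma p+(1-\gamma)\ln\frac{1-\gamma}{1-p}\quad\text{for }0\leq\gamma\leq1,
\]
and $I(\gamma)=\infty$ for $\gamma>1$. Put $g(0)=0$ and, for $x>0$,
\[
g(x)=\max\{y\geq0:\ x\,I(p+y/x)\leq\ln n\},\qquad \Gamma(k)=\int_0^kg(x)\,dx .
\]
Roughly, $px+g(x)$ is the largest number of neighbors that a vertex has in a fixed set of $x$ vertices. The function $g$ is nondecreasing, because $I$ is convex and $I(p)=0$. The inequality $I(\gamma)\leq(\gamma-p)^2/(p(1-p))$ on $[0,1]$ gives $g(x)\geq\min\{(1-p)x,\sqrt{p(1-p)x\ln n}\}$, hence
\begin{equation}\label{eq:Gamma}
\Gamma(k)=\Omega\big(k\min\{k,\sqrt{k\ln n}\}\big).
\end{equation}

\begin{theorem}\label{th:dense}
Let $k\to\infty$ and $kTb=n^{o(1)}$ as $n\to\infty$, and fix $\varepsilon>0$. The probability that a $(T,b)$-algorithm run on $G\sim G(n,p)$ outputs $k$ vertices spanning more than
\[
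p\binom k2+(1+\varepsilon)\Gamma(k)
\]
edges tends to zero.
\end{theorem}
{\it Proof}
See Appendix~\ref{app:dense}.
\qed

\medskip

Greedy selection attains this value (Theorem~\ref{th:alg}). For $p=1/2$ and $k\sim2\log_2n$, it corresponds to the edge density $0.951\ldots$ obtained in~\cite{DDK}. For $p=1/2$ and $\ln n\ll k=n^{o(1)}$, we have $\Gamma(k)\sim\frac{\sqrt2}3\sqrt{k^3\ln n}$, whereas the densest $k$-vertex subgraph has an excess of $(\frac12+o(1))\sqrt{k^3\ln n}$ edges~\cite{GZ}. In that range, algorithms with $Tb=n^{o(1)}$ obtain at most a fraction $2\sqrt2/3+o(1)$ of the optimal excess.

\section{Matching Algorithms and Consequences for Continuous Methods}\label{sec:alg}

\subsection{Algorithms that Attain the Bounds}

Algorithm~\ref{alg:clique} is the procedure of~\cite{FGNRT}, adapted to products. It shows that Theorem~\ref{th:main} is sharp in the oracle model. Its last step is an exhaustive search, so it is not meant as a practical method.

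\begin{algorithm}[ht]
\caption{Greedy steps followed by exhaustive search}\label{alg:clique}
\begin{algorithmic}[1]
\State \textbf{Set:} $z=b\lfloor T/2\rfloor$, $K=\emptyset$, $Y=V$;
\While{$|Y|>\max(z,h)$}
\State take the first vertex $v$ of $Y$, add it to $K$, and ask for $A\mathbf{e}_v$;
\State replace $Y$ by the set of neighbors of $v$ in $Y$;
\EndWhile
\If{$z\geq h$}
\State read the columns indexed by $Y$, $b$ per product, using the weights $1,2,\dots,2^{b-1}$;
\State add to $K$ a maximum clique of the subgraph induced by $Y$;
\EndIf
\State \textbf{return} $K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $G\sim G(n,p)$. Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(i)] If $T\geq4\log n$ and $Tb\leq n$, Algorithm~\ref{alg:clique} uses at most $T$ products and returns a clique with at least $\log(nTb)-O(\ln\ln n)$ vertices.
\item[(ii)] If $k\to\infty$ and $k=n^{o(1)}$, greedy selection from $k$ fixed disjoint groups of $\lfloor n/k\rfloor$ vertices uses $k$ products with unit vectors and returns $k$ vertices spanning at least $p\binom k2+(1-o(1))\Gamma(k)$ edges.
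\end{itemize}
\end{theorem}
{\it Proof}
(i) At the start of each pass through the loop, no pair inside $Y$ has been read. By Hoeffding's inequality, a pass multiplies $|Y|$ by a factor between $p(1-1/\ln n)$ and $p(1+1/\ln n)$, except with probability $\exp(-\Omega(\ln^2n))$. With $z'=\max(z,h)$, the loop therefore stops after $\log(n/z')+O(1)\leq T/2$ passes, and then $pz'/2\leq|Y|\leq z'$.

If $z<h$, then $\log(Tb)=O(\ln\ln n)$ and we are done. Otherwise, reading the columns takes at most $\lfloor T/2\rfloor$ products. The graph on $Y$ has law $G(|Y|,p)$, so by Theorem~\ref{th:omega} it contributes $2\log z-O(\ln\ln n)$ vertices. The total is at least $\log(nz)-O(\ln\ln n)$, and $z\geq Tb/3$.

(ii) Having chosen one vertex from each of the first $j$ groups, take a vertex of the next group with the most neighbors among them. These numbers of neighbors are independent binomial variables with parameters $j$ and $p$. Fix $0<\varepsilon<1$ and, for $j\geq1$, let $y=\lfloor pj+(1-\varepsilon)g(j)\rfloor$. If $y\geq pj$, convexity gives $jI(y/j)\leq(1-\varepsilon)\ln n$. Otherwise $|y-pj|<1$ and $jI(y/j)=O(1)$. Each variable thus equals $y$ with probability at least
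\[
\frac{e^{-jI(y/j)}}{j+1}\geq n^{-1+\varepsilon-o(1)}.
\]
With probability $1-o(1)$, every step therefore adds at least $pj+(1-\varepsilon)g(j)-1$ edges. Finally, $\sum_{j<k}g(j)\geq\Gamma(k)-k$, and $k=o(\Gamma(k))$ by~\eqref{eq:Gamma}.
\qed

\subsection{Algorithms based on Continuous Formulations}

The projected gradient method of~\cite{BG}, with its bounded number of Armijo trials, uses a bounded number of products per iteration. So do the multiplicative updates of~\cite{Pelillo,Ding}. Sorting the last iterate and extracting a clique greedily costs one more product per vertex added. Theorem~\ref{th:main} therefore applies to these methods when they run in fixed-point arithmetic with $n^{o(1)}$ bits. For fixed $\varepsilon>0$, they need $n^{\varepsilon-o(1)}$ iterations in total to reach a clique of size $(1+\varepsilon)\log n$ with probability above $1/n$. No choice of step sizes, penalty schedule, momentum, noise or restarts changes this conclusion.

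The same limit holds for the objective value, even when the iterate is not close to a clique.

\begin{corollary}\label{cor:value}
Let $n$ be large, $d\geq n$ and $Tb\leq n$. If a $(T,b)$-algorithm run on $G\sim G(n,p)$ outputs a vector $\bu\geq0$ with $\|\bu\|_2\leq1$, then
\[
\PP\big(\bu^\top M_d\bu\geq\log(nTb)+c\rho+1\big)\leq4/n .
\]
\end{corollary}
{\it Proof}
Let $k=\lceil\log(nTb)+c\rho\rceil$, and suppose that
\[
\bu^\top M_d\bu=\|\bu\|_1^2-(d+1)\sum_{i\neq j,\ a_{ij}=0}u_iu_j\geq k .
\]
Draw $4k^2$ independent vertices from the distribution $\bu/\|\bu\|_1$. This needs no query. Two draws are distinct and nonadjacent with probability at most $1/(d+1)$. So the sampled vertices form a clique with probability at least $1-8k^4/(d+1)\geq3/4$.

Since $\|\bu\|_1^2\geq k$, the Cauchy-Schwarz inequality shows that any $k-1$ vertices have total probability at most $\sqrt{1-1/k}\leq1-1/(2k)$. The expected number of draws needed to see $k$ distinct vertices is thus at most $2k^2$, and our sample contains $k$ distinct vertices with probability at least $1/2$. Hence it is a clique of size at least $k$ with probability at least $1/4$. Apply Theorem~\ref{th:main} to the algorithm that outputs the sample.
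\qed

\medskip

For Lipschitz iterations, the restriction on the precision can be dropped. Consider
\begin{equation}\label{eq:iteration}
\mathbf{y}_{t+1}=\Psi_t\big(\mathbf{y}_t,\,A\varphi_t(\mathbf{y}_t)\big),\qquad t=0,\dots,T-1,
\end{equation}
in exact real arithmetic, with states $\mathbf{y}_t$ of any finite dimension and output $\varphi_T(\mathbf{y}_T)$. The maps and the starting point may be random, but are independent of $G$.

\begin{corollary}\label{cor:exact}
Let $\kappa\geq1$. Assume that all maps in~\eqref{eq:iteration} are $\kappa$-Lipschitz in the maximum norm and that each $\varphi_t$ takes values in $[-\kappa,\kappa]^n$. There is a constant $c'$, depending only on $p$, such that for large $n$ the following event has probability at most $1/n$: the output is within $1/4$, in the maximum norm, of the indicator vector of a clique with at least $\log\big(nT^2\ln(n\kappa)\big)+c'\rho$ vertices.
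\end{corollary}
{\it Proof}
Run~\eqref{eq:iteration} with each vector $\varphi_t(\mathbf{y}_t)$ rounded to multiples of $2^{-b'}$ before it is multiplied by $A$. The distance $\epsilon_t$ between the two trajectories satisfies $\epsilon_0=0$ and $\epsilon_{t+1}\leq n\kappa^2(\epsilon_t+2^{-b'})$. Hence $\epsilon_T\leq(2n\kappa^2)^T2^{-b'}$, and some $b'=O(T\ln(n\kappa))$ gives $\kappa\epsilon_T<1/4$. In the event of the statement, thresholding the new output at $1/2$ recovers the clique. After scaling its queries by $2^{b'}$, the new procedure is a $(T,b)$-algorithm with $b=O(T\ln(n\kappa))$, so Theorem~\ref{th:main} applies.
\qed

\medskip

For example, projected gradient ascent on the Motzkin-Straus program or on the second problem in~\eqref{eq:BG}, with prescribed and polynomially bounded step sizes and penalties, has $\kappa=n^{O(1)}$.

\subsection{Generalizations of Theorems~\ref{th:main} and~\ref{th:dense}}

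The two upper bounds also cover the following situations.
\begin{itemize}
\item[$\bullet$] \emph{Vector variables.} If each $u_i$ in~\eqref{eq:pairwise} has $w$ coordinates, as in a factorization of rank $w$, a gradient costs $w$ queries. The bounds hold with $Tw$ in place of $T$.
\item[$\bullet$] \emph{Other aggregation rules.} The sum over the neighbors in~\eqref{eq:query} may be replaced by the operation of any commutative monoid with at most $2^b$ elements, such as a maximum or a modular sum. The proofs use only that the partial answers determine the answer, that each depends on the pairs at one vertex in one block, and that each has at most $2^{b+1}n$ values. Hence the bounds hold for message-passing neural networks with such aggregation and arbitrary global computation between layers, with $T$ equal to the depth times the width.
\item[$\bullet$] \emph{Combinatorial local search.} A heuristic that accesses the graph by reading one column of $A$ per inserted or deleted vertex asks one query per move. It may be interleaved freely with continuous steps.
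\end{itemize}

\section{Conclusion}

In $G(n,p)$ with $p$ fixed, the largest clique that can be found with $T$ products at precision $b$ has $(1+o(1))\log(nTb)$ vertices, provided that $T\geq4\log n$ and $Tb\leq n$ (Theorems~\ref{th:main} and~\ref{th:alg}). To leading order, a product with an arbitrary $b$-bit vector is thus worth no more than reading $b$ columns. When the number of products and the precision are subpolynomial, greedy selection is asymptotically optimal, both for cliques and for dense subgraphs of growing subpolynomial size (Theorem~\ref{th:dense}).

Our bounds say nothing beyond the clique number once $Tb\geq n$, so they do not answer Karp's question for general polynomial-time algorithms. They are also asymptotic, and do not contradict the gains observed on graphs of moderate size. It remains to determine the second-order term in Theorem~\ref{th:main}, the trade-off for dense subgraphs when $T$ is a power of $n$, and whether the bounds persist when a vertex may report an arbitrary $b$-bit function of its row.

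\appendix

\section{Proof of Theorem~\ref{th:dense}}\label{app:dense}

{\it Proof}
We may assume that the output always has $k$ vertices. By Lemma~\ref{lem:color}, it suffices to treat a deterministic algorithm and a fixed coloring, and to show that the output is rainbow and too dense with probability $n^{-\Omega(k)}$. Fix a large integer $w$, put
\[
r=\lceil\sqrt k\,\rceil,\qquad m=\lfloor(k-2r)/w\rfloor,
\]
and let $s=o(k)$ be as in Lemma~\ref{lem:elem}.

We use the cumulative lists $\bar N_t(i)=\bigcup_{t'\leq t}N_{t'}(i)$. A pair is \emph{fresh} at time $t$ if neither endpoint is in the cumulative list of the other. A pair that is fresh at time $t$ satisfies $p_t(e)\leq p+1/k$ and was fresh at all earlier times. On the event of Lemma~\ref{lem:lists}, the cumulative lists of any $s$ vertices contain at most $M=sR\Delta=n^{o(1)}$ vertices in total.

\medskip
\emph{Step 1: a family of experiments.}
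An experiment is specified in advance by a nonempty set $S$ of at most $s$ vertices, a set $U$ of $m$ vertices, and a set $J\subseteq\{1,\dots,M\}$ of size $a$, where $1\leq a\leq k$. Number the vertices $z_1,z_2,\dots$ in the order in which they enter $\bigcup_{i\in S}\bar N_t(i)$, breaking ties by label. When a vertex $z_j$ with $j\in J$ enters, go through the pairs $\{z_j,v\}$ with $v\in U\setminus\{z_j\}$ in a fixed order. \emph{Select} a pair if it is fresh at that time and its block contains no previously selected pair. At most $am$ pairs are selected. Let $X$ be the number of them that are edges.

Let $P_t$ be the set of pairs selected up to time $t$, which is determined by the transcript at time $t$. For $\theta\geq0$, put
\[
\mu=1+(p+1/k)(e^\theta-1),\qquad Y_t=\prod_{e\in P_t}\frac{e^{\theta a_e}}{\mu}.
\]
The selected pairs lie in distinct blocks, so Lemma~\ref{lem:product} gives
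\[
\EE[Y_t\mid\cF_t]=\EE[Y_{t-1}\mid\cF_t]\prod_{e\in P_t\setminus P_{t-1}}\frac{1+p_t(e)(e^\theta-1)}{\mu}\leq\EE[Y_{t-1}\mid\cF_t].
\]
Hence $\EE Y_R\leq1$, and
\[
\EE e^{\theta X}\leq\mu^{am}\leq e^{k/p}\big(1+p(e^\theta-1)\big)^{am}.
\]
Optimizing over $\theta$ as in Chernoff's bound, we get
\begin{equation}\label{eq:chernoff}
\PP\big(X\geq pam+(1+\varepsilon)m\,g(a)\big)
\leq e^{k/p}\exp\Big(-am\,I\Big(p+(1+\varepsilon)\frac{g(a)}a\Big)\Big)
\leq e^{k/p}\,n^{-(1+\varepsilon)m}.
\end{equation}
For the last inequality there are two cases. If $g(a)=(1-p)a$, the value of $I$ is infinite. Otherwise $aI(p+g(a)/a)=\ln n$, and we use the convexity of $I$ together with $I(p)=0$.

There are at most $n^sn^mM^k=n^{m+o(k)}$ experiments, and $m\sim k/w$. So, except with probability $n^{-\Omega(k)}$, the event in~\eqref{eq:chernoff} occurs in none of them. By Hoeffding's inequality and a union bound, except with probability $n^{-3m}$, every set of $m$ vertices spans at most
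\begin{equation}\label{eq:inside}
p\binom m2+\min\{m^2,m^{3/2}\sqrt{\ln n}\}
\end{equation}
edges. From now on we assume these two conclusions and that of Lemma~\ref{lem:lists}, and that $\hK$ is rainbow.

\medskip
\emph{Step 2: ordering the output.}
For $v\in\hK$, let $\sigma_v$ be the first time at which $v$ belongs to the cumulative lists of at least $r$ vertices of $\hK$. By Lemma~\ref{lem:elem}(i), applied at time $R$, this time is finite for all but fewer than $2r$ vertices. By Lemma~\ref{lem:product}, a step creates at most one new relation $v\in\bar N_t(i)$ with $i,v\in\hK$. Therefore the finite times $\sigma_v$ are distinct, and at time $\sigma_v$ the vertex $v$ is in the cumulative lists of exactly $r$ vertices of $\hK$. Call these the \emph{witnesses} of $v$.

Suppose that $\sigma_v<\sigma_{v'}<\infty$ and that $\{v,v'\}$ is not fresh at time $\sigma_v$. Then one of the two vertices is a witness of the other. There are at most $rk$ such pairs, which we call \emph{exceptional}.

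By Lemma~\ref{lem:elem}(ii), some set $S$ of at most $s$ vertices contains a witness of every $v$ with $\sigma_v<\infty$. Each such $v$ enters the union of the cumulative lists of $S$ no later than $\sigma_v$.

\medskip
\emph{Step 3: counting the edges.}
Take the first $wm$ vertices in the order of the times $\sigma_v$, and cut them into consecutive groups $U_0,\dots,U_{w-1}$ of size $m$. For $i\geq1$, let $C_i=U_0\cup\dots\cup U_{i-1}$, and let $J_i$ be the set of positions of $C_i$ in the sequence $z_1,z_2,\dots$ defined by $S$. Then $(S,U_i,J_i)$ is one of the experiments of Step~1, with $a=im$.

This experiment selects every nonexceptional pair between $C_i$ and $U_i$. Indeed, such a pair is fresh when its endpoint in $C_i$ enters, and no block is repeated because $\hK$ is rainbow. Thus at most $p\,im^2+(1+\varepsilon)m\,g(im)$ of these pairs are edges.

The edges inside the groups are bounded by~\eqref{eq:inside}. The exceptional pairs, and the pairs that meet the at most $2r+w$ remaining vertices, number $O(k^{3/2})$. Since $g$ is nondecreasing, $\sum_{i<w}m\,g(im)\leq\Gamma(k)$. Altogether, $\hK$ spans at most
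\[
p\binom k2+(1+\varepsilon)\Gamma(k)+w^{-1/2}\,k\min\{k,\sqrt{k\ln n}\}+O(k^{3/2})
\]
edges. By~\eqref{eq:Gamma}, the last two terms add up to at most $\varepsilon\Gamma(k)$ if $w$ is large enough in terms of $\varepsilon$ and $p$, and $n$ is large. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof.
\qed

\begin{thebibliography}{99}
\small

\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM}, 42:844--856, 1995.

\bibitem{AHHM} R.~Alweiss, C.~Ben Hamida, X.~He and A.~Moreira. On the subgraph query problem. arXiv:1911.04413, 2019.

\bibitem{BG} M.~T.~Belachew and N.~Gillis. Solving the maximum clique problem with symmetric rank-one nonnegative matrix approximation. \emph{J. Optim. Theory Appl.}, 173:279--296, 2017.

\bibitem{BGG} S.~Bhamidi, D.~Gamarnik and S.~Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. Preprint, 2025.

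\bibitem{BE} B.~Bollob\'as and P.~Erd\H{o}s. Cliques in random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 80:419--427, 1976.

\bibitem{Bomze} I.~M.~Bomze. Evolution towards the maximum clique. \emph{J. Global Optim.}, 10:143--164, 1997.

\bibitem{CFGH} D.~Conlon, J.~Fox, A.~Grinshpun and X.~He. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726, 2018.

\bibitem{Cost} \emph{The Cost of a Clique}. arXiv:2612.33736, 2026.

\bibitem{CP} E.~Cs\'oka and A.~Pongr\'acz. Finding cliques and dense subgraphs using edge queries. arXiv:2310.06826, 2023.

\bibitem{DDK} A.~Das Sarma, A.~Deshpande and R.~Kannan. Finding dense subgraphs in $G(n,1/2)$. arXiv:0807.5111, 2008.

\bibitem{Ding} C.~Ding, T.~Li and M.~I.~Jordan. Nonnegative matrix factorization for combinatorial optimization: spectral clustering, graph matching, and clique finding. In \emph{IEEE International Conference on Data Mining}, 2008.

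\bibitem{FGNRT} U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z.~R\'acz and P.~Tetali. Finding cliques using few probes. \emph{Random Structures Algorithms}, 56:142--153, 2020.

\bibitem{GKW} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g} and L.~Warnke. Optimal hardness of online algorithms for large independent sets. Preprint, 2025.

\bibitem{GL} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 46:2511--2561, 2018.

\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.}, 45:2353--2376, 2017.

\bibitem{GZ} D.~Gamarnik and I.~Zadik. The landscape of the planted clique problem: dense subgraphs and the overlap gap property. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{GM} G.~R.~Grimmett and C.~J.~H.~McDiarmid. On colouring random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 77:313--324, 1975.

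\bibitem{Jerrum} M.~Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures Algorithms}, 3:347--359, 1992.

\bibitem{Karp} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, pages 1--19. Academic Press, 1976.

\bibitem{KW} D.~J.~Kleitman and K.~J.~Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.

\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pelillo} M.~Pelillo. Relaxation labeling networks for the maximum clique problem. \emph{J. Artificial Neural Networks}, 2:313--328, 1995.

\bibitem{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.}, 45:1543--1577, 2017.

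\bibitem{RWYZ} C.~Rashtchian, D.~P.~Woodruff, P.~Ye and H.~Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.

\bibitem{Wein} A.~S.~Wein. Optimal low-degree hardness of maximum independent set. \emph{Math. Stat. Learn.}, 4:221--251, 2021.

\end{thebibliography}

\end{document}
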